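# Exact Shapley Credit Can Be Worth No More Than the Return: Minimax Limits on Cross-Time Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

RECAP repairs the policy update built from Counterfactual Shapley credit, under a condition called first-replacement sufficiency. We determine what any repair computed from the credit can achieve without that condition. We consider horizon $T$, one policy logit per step, bounded rewards, and return variance at most one. The learner sees $n$ trajectories and their exact scores, but neither the dynamics nor the counterfactual rollouts. Under first-replacement sufficiency, RECAP estimates the gradient with optimal mean squared error $\Theta(1/n)$. Without it, the minimax error is $\Theta(\min\{1,T/n\})$, which is attainable with no attribution at all. The same rate holds for every semivalue except leave-one-out, the only one that needs no compensation. A second construction covers Shapley and leave-one-out credit on long trees with a single terminal reward. Even if a replaced action reproduces the factual next state with probability at most $\delta$, a fixed-policy batch of $n\ge T^4$ episodes has worst-case error $\Omega(\delta^2T/(n\log^4T))$. Both constructions use many initial states.

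## 1 Introduction

Per-step credit promises more information than a return: an episode yields $T$ numbers instead of one. Counterfactual Shapley Credit Assignment (CSCA) obtains these numbers by replacing subsets of actions (Li et al., 2026). Anonymous (2027) shows that its return-to-go update is biased and proposes a correction, RECAP. Under first-replacement sufficiency, the correction can be read off the scores themselves. That work leaves open whether other credit rules have comparably simple corrections, and its closed form does not cover Shapley credit in general tasks.

Removing the bias is easy, since one can discard the scores and run REINFORCE (Williams, 1992). The question is whether a correction can keep the statistical benefit of per-step credit. We study it with exact scores and allow the learner to process them in any way.

In the worst case the benefit is lost. The scores mix value residuals with weights that depend on how counterfactual branches meet the factual one. A single trajectory does not reveal those weights. We construct different weights and different residuals that produce nearly the same observations.

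The paper makes three contributions, in the setting of Section 2.

- **A tight lower bound.** Exact Shapley scores improve the minimax gradient error by at most a constant factor over returns alone. This holds for adaptive learners, and for every semivalue whose forward update can be biased.
- **A lower bound for delayed reward.** For large fixed-policy batches, the conclusion persists up to logarithmic factors on trees with one terminal reward. This bound also covers leave-one-out credit.
- **A matching account of RECAP.** Under first-replacement sufficiency, RECAP with exact scores is rate-optimal. The condition is therefore worth a factor of order $T$ in episodes.

## 2 What Exact Credit Leaves Undetermined

A task is an MDP with horizon $T$ and return $Y=\sum_t r_t$. Actions are pairs $A_t=(X_t,U_t)\in\{0,1\}\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. For $p\in[0,1]^T$, the policy $\pi_p$ independently draws $X_t\sim\mathrm{Bernoulli}(p_t)$ and a uniform $U_t$. Write $J(p)=\mathbb E_p[Y]$. The target is the gradient of $J$ in the logits of $p$, at the uniform policy $p\equiv\frac12$:
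$$g_t=\mathbb E[z_tY],\qquad z_t=X_t-\tfrac12 .$$
A task is *admissible* if $|r_t|\le1$ and $\mathrm{Var}_p(Y)\le1$ for every $p$.

We use the CSCA simulation rule, with the sampling policy as reference. Fix a trajectory and a set $C$ of retained steps, and start from the factual initial state. At step $t$, copy $A_t$ if $t\in C$ and the simulated state equals $S_t$. Otherwise draw a fresh action. The reward and transition are copied when state and action both match, and are drawn afresh otherwise.

Let $v(C)$ be the expected simulated return, extended multilinearly to $x\in[0,1]^T$. A probability measure $\mu$ on $[0,1]$ defines the *semivalue*
$$\phi_t=\int \partial_t v(\rho,\dots,\rho)\,\mu(d\rho)\tag{1}$$
(Owen, 1972; Dubey et al., 1981). Uniform $\mu$ gives Shapley credit. A point mass at $\frac12$ gives Banzhaf credit, and a point mass at $1$ gives leave-one-out credit.

A *learner* runs $n$ episodes, choosing $p$ before each one from its earlier observations. It sees all states, actions and rewards, together with the exact vector $\phi$.

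### 2.1 An Ambiguity in Counterfactual Shapley

Consider two four-step tasks. In both, the state permanently stores which half of $\mathbb T$ contains $U_1$.

In task S, it also stores the halves containing $U_2$ and $U_3$. The return is $504X_4$.

In task J, it stores $U_2$ exactly and then overwrites it with $U_3$, except that all values of $U_3$ in an arc of length $98/251$ lead to one state. The return is $502X_4$.

Under the uniform policy, a trajectory with $X_4=1$ and $U_3$ in that arc has the following Shapley scores.

| Task | $Y-\mathbb E Y$ | $\phi_1$ | $\phi_2$ | $\phi_3$ | $\phi_4$ |
|---|---|---|---|---|---|
| S | 252 | 44.625 | 44.625 | 44.625 | 118.125 |
| J | 251 | 43.625 | 44.625 | 44.625 | 118.125 |

The last action has different effects in the two tasks, and the whole difference is credited to step 1. If we repeat steps 2–4 many times, all such differences are added into the single number $\phi_1$.

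### 2.2 What Do the Scores Measure?

Let $H_t$ be the history before action $t$, and let $W_t$ be the expected remaining return. The value residual is $\Delta_t=r_t+W_{t+1}-W_t$. Let $q_t(x)$ be the multilinear extension of the probability that the simulated state at time $t$ equals $S_t$.

**Proposition 1 (Scores mix residuals).** *In every task,*
$$\phi_j=\sum_{t\ge j}M_{jt}\Delta_t,\qquad M_{jt}=\int\partial_j\big[x_tq_t(x)\big]_{x=(\rho,\dots,\rho)}\,\mu(d\rho).\tag{2}$$
*Column $t$ of $M$ depends only on $H_t$, the policy and the transitions, and $|M_{jt}|\le1$. For Shapley credit, $M_{tt}\ge1/t$. The forward update $z_t\sum_{j\ge t}\phi_j$ is unbiased in every task if and only if $\mu$ is leave-one-out.*

A learner that knows the transitions can thus recover $\Delta$ from Shapley scores by back-substitution. First-replacement sufficiency also makes this possible. The condition says that the simulated return has the mean of a fresh rollout from the first replaced step. It implies
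$$\phi_j=\sum_{t\ge j}\Delta_t/t\tag{3}$$
(Anonymous, 2027, Theorem 2). We now consider a learner with neither kind of knowledge.

### 2.3 Exact Scores Are Not Enough

**Theorem 1 (Minimax error with exact credit).** *For every semivalue $\mu$ other than leave-one-out there is $c_\mu>0$ such that, for all $T\ge4$ and $n\ge1$,*
$$c_\mu\min\Big\{1,\frac Tn\Big\}\ \le\ \inf_{\text{learners}}\ \sup_{\text{admissible tasks}}\mathbb E\|\widehat g-g\|^2\ \le\ \frac32\min\Big\{1,\frac Tn\Big\}.$$
*The upper bound uses only actions and returns. The lower bound uses tasks with deterministic transitions and rewards, finitely many initial states, and $J$ affine in $p$.*

In particular, any correction of these scores that is unbiased on all admissible tasks has per-episode variance $\Omega(T)$ on some of them.

The proof chains the blocks of Section 2.1. Each block hides one sign of the gradient, and its own three scores have exactly the same law under both signs. Appendix A.3 gives the construction.

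### 2.4 Does Delayed Reward Change the Answer?

The preceding tasks pay rewards immediately, and their branches remerge. Neither feature is essential, up to logarithmic factors, once the batch is large.

Call a task a *$\delta$-tree* if it has the following properties.

- Transitions and rewards are deterministic, and the only reward is $r_T\in[-1,1]$.
- Each reachable noninitial state has one predecessor state.
- Under the uniform policy, each successor of a state at time $t<T$ has probability at most $\delta$.

Separated branches never remerge in such a task. At $\delta=0$, first-replacement sufficiency holds.

**Theorem 2 (Terminal reward).** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $\mu$ be Shapley or leave-one-out, and let $0<\delta\le1$, $T\ge T_0$ and $n\ge T^4$. For every estimator based on $n$ uniform-policy episodes and their exact scores, some $\delta$-tree has*
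$$\mathbb E\|\widehat g-g\|^2\ \ge\ \frac{c\,\delta^2T}{n\log^4T}.$$

Changing one residual shifts all earlier scores by nearly a common factor. We offset that shift by adjusting hidden branching probabilities that fluctuate on every dyadic time scale. The proof is in Appendix A.4.

## 3 The Value of First-Replacement Sufficiency

### 3.1 RECAP Attains the Optimal Rate

Equation (3) gives $\Delta_t=t(\phi_t-\phi_{t+1})$, with $\phi_{T+1}=0$. The RECAP label with trace parameter $\lambda$ is therefore a function of the scores:
$$L_t=\sum_{j\ge t}\lambda^{j-t}\phi_j+(t-1)(\phi_t-\phi_{t+1}).$$
Let $\widehat g_t$ be the average of $z_tL_t$ over $n$ uniform-policy episodes.

**Theorem 3 (Horizon-free error).** *On admissible tasks with first-replacement sufficiency, RECAP with exact Shapley scores and $0\le\lambda<1$ satisfies*
$$\mathbb E\|\widehat g-g\|^2\le\frac1{4n}\Big(1+\frac1{1-\lambda}\Big).$$
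*Every learner has worst-case error $\Omega(1/n)$ on this class.*

The rewards in the hard tasks of Theorem 1 do not depend on what the state remembers about past actions. If the state stored every action exactly, the objective would be unchanged and Theorem 3 would apply. The factor $T$ comes entirely from the state representation.

### 3.2 Does the Gap Reach Policy Learning?

The same separation holds for the final policy of any training procedure in our model.

**Corollary 1 (Policy optimization).** *Let $T\ge4$, and consider admissible tasks with $J$ affine in $p$. With exact Shapley scores, the minimax value of $\mathbb E[\max_pJ(p)-J(\widehat p)]$ is $\Theta(\min\{\sqrt T,\,T/\sqrt n\})$, and returns alone attain it. Under first-replacement sufficiency it is $O(\sqrt{T/n})$.*

For small $\varepsilon$, an $\varepsilon$-optimal $p$ thus takes $\Theta(T^2/\varepsilon^2)$ episodes without the condition and $O(T/\varepsilon^2)$ with it.

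## 4 Related Work

The closest work is Anonymous (2027), which shows that one particular update can fail and then corrects it. Our lower bounds apply to every update computed from trajectories and scores. Li et al. (2026) bound the variance of the CSCA update in terms of the number of actions with nonzero credit. They also remark that gains can be marginal in dense, deterministic or immediately rewarded tasks. Our hard tasks are dense and deterministic. Theorem 3 shows that these properties alone do not prevent a horizon-free rate.

The null space of the Shapley value is classical (Kleinberg & Weiss, 1985), and Bilodeau et al. (2024) show that feature attributions can fail to identify local model behavior. Here the confusable games must arise from MDPs and stay confusable over many episodes. Recent lower bounds for policy optimization (Paczolay et al., 2026; Cesani et al., 2026) and for outcome feedback (Chen et al., 2025) give the learner no attributions.

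The rate $T/\sqrt n$ is familiar from linear bandits (Dani et al., 2007). What is new is that it survives exact per-step credit. Our proofs borrow value telescoping (Kakade & Langford, 2002), Assouad's method (Tsybakov, 2009), large random state spaces (Foster et al., 2022), and dyadic noise from private counting (Dwork et al., 2010). Lemma 3 is in the spirit of complete mixability (Wang & Wang, 2011).

## 5 Conclusion

RECAP is rate-optimal under its structural condition. No processing of trajectories and exact scores extends that guarantee to general tasks, for Shapley credit or for any other semivalue.

The results have limits. They are worst-case statements with small, unoptimized constants, and the number of initial states grows with $n$. They do not restrict learners that inspect counterfactual rollouts. Exact residuals give error at most $1/(4n)$ in every admissible task, so the loss occurs when counterfactual values are compressed into scores. We have not determined whether the logarithms or the batch-size condition in Theorem 2 are necessary.

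## A Appendix

### A.1 Proof of Proposition 1

Telescoping writes the simulated return as $W_1$ plus the sum of the simulated residuals. If $t\in C$ and the states match, the simulated residual equals $\Delta_t$. Otherwise the action is fresh, so it almost surely differs from $A_t$. The reward and transition are then fresh too, and the residual has conditional mean zero. Hence
$$v(x)=W_1+\sum_tx_tq_t(x)\Delta_t .$$
The function $q_t$ depends only on $x_1,\dots,x_{t-1}$ and is determined by $H_t$, the policy and the transitions. This gives (2). Each partial derivative is a difference of two probabilities, so $|M_{jt}|\le1$.

Retaining all earlier steps forces a match. Thus $q_t(\rho,\dots,\rho)\ge\rho^{t-1}$, and $M_{tt}\ge1/t$ for Shapley credit.

Since $\mathbb E[\Delta_k\mid H_k]=0$, the forward update has mean $\mathbb E[z_tM_{tt}\Delta_t]$, whereas $g_t=\mathbb E[z_t\Delta_t]$. Leave-one-out has $M_{tt}=1$. For any other $\mu$, a task that stores $U_1$ and pays $X_2$ has $M_{22}=\int\rho\,d\mu<1$, so its update is biased. ∎

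### A.2 Reduction to Testing

Write $\mathsf h(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$ for the Hellinger distance. A *row* is a deterministic task with one initial state. A *table* is a disjoint union of $N$ rows, started in a uniformly chosen row whose index is visible.

**Lemma 1 (Random tables).** *For $s\in\{\pm1\}^m$, let $\Pi_s$ be a distribution over rows. Let $Q_s^p$ be the law of one episode and its scores in a fresh row from $\Pi_s$. Suppose $\mathsf h(Q_s^p,Q_{s'}^p)\le1/(2\sqrt n)$ whenever $s,s'$ differ in one coordinate, for every $p$ the learner may use. Draw $s$ uniformly and form a table from $N$ independent rows. Then any estimate of $s$ has at least $m(\frac14-n^2/N)$ wrong coordinates in expectation.*

*Proof.* Couple the experiment with one that draws a fresh row in every episode. They agree unless an index repeats, which has probability at most $n^2/N$.

In the fresh-row experiment, each episode has conditional Hellinger affinity at least $1-1/(8n)$ between neighboring hypotheses, whatever the past. Integrating backward over episodes gives total affinity at least $7/8$. The Hellinger distance, and hence the total variation distance, is at most $\frac12$. Each sign is therefore wrong with probability at least $\frac14$. ∎

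**State labels.** In our rows, a state consists of the time and some records of past actions. Each record is encoded injectively in $\mathbb T$. It is then rotated by a uniform offset, drawn with the row, independently for each record and time. Rotation preserves state matching. In a fresh row, it makes the observed labels uniform and independent of the actions and all other row parameters. We therefore omit the labels from the observation. Unreachable states pay zero.

**Noise density.** Both constructions use $f(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. This density is even and log-concave. Its square root is Lipschitz, with $\|(\sqrt f)'\|_2=2\pi$.

### A.3 Construction for Theorem 1

**Gate and blocks.** Step 1 writes a permanent record, the *gate*. It stores nothing, the half containing $U_1$, or $U_1$ itself. It matches with probability $\gamma+(1-\gamma)x_1$, where $\gamma=1,\frac12,0$ respectively.

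Next come $m=\lfloor(T-1)/3\rfloor\ge T/6$ blocks of three steps, with block $i$ ending at $t_i=3i+1$. Any remaining steps are idle. The first two steps of a block write a temporary record, which is erased after the third. Let $x,x'$ be the retention variables of those two steps. There are three designs.

- **S** stores the halves containing both values of $U$. The record matches with probability $(1+x)(1+x')/4$.
- **F** stores the first $U$ and then overwrites it with the second. The record matches with probability $xx'$.
- **J** is F with an arc of length $\ell$ collapsed to a point at the second step. If the factual second $U$ lies in the arc, the record matches with probability $\ell+(1-\ell)xx'$. Otherwise it matches with probability $xx'$.

These probabilities are conditional on a matching gate. So $q_{t_i}$ is the gate probability times the block probability, and it involves no other block.

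**Matching the scores.** Put $\beta_k=\int(\gamma+(1-\gamma)\rho)\rho^{k-1}\,d\mu$. By (2), a unit residual at $t_i$ gives the block's three steps the scores
$$\mathbf v_{\rm S}=\tfrac14\big(\beta_2+\beta_3,\ \beta_2+\beta_3,\ \beta_1+2\beta_2+\beta_3\big),\qquad \mathbf v_{\rm F}=(\beta_3,\beta_3,\beta_3).$$
For design J, they are $\mathbf v_{\rm J}=(1-\ell)\mathbf v_{\rm F}+(0,0,\ell\beta_1)$ inside the arc and $\mathbf v_{\rm F}$ outside it.

**Lemma 2 (Confusable blocks).** *If $\mu$ is not leave-one-out, there are $\gamma\in\{0,\frac12,1\}$, $\ell\in(0,1)$ and $b>0$ with $b\ne1$ and $\mathbf v_{\rm S}=b\,\mathbf v_{\rm J}$.*

*Proof.* The identity is equivalent to
$$4b(1-\ell)\beta_3=\beta_2+\beta_3,\qquad 4b\ell\beta_1=\beta_1+\beta_2 .$$
If $\mu$ is the point mass at $0$, take $\gamma=1$ and $b=\ell=\frac12$. Otherwise every $\beta_k$ is positive. The equations then determine $b>0$ and $\ell\in(0,1)$, with
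$$b-1=\frac{\beta_2}4\Big(\frac1{\beta_1}-\frac2{\beta_2}+\frac1{\beta_3}\Big).$$
Suppose $b=1$ for both $\gamma=1$ and $\gamma=0$. Then the moments $\alpha_k=\int\rho^{k-1}d\mu$ satisfy $1/\alpha_k=1+(k-1)\sigma$ for $k\le4$. Here $\sigma>0$, because $\alpha_2<1$. For $\gamma=\frac12$ we obtain
$$\frac1{\beta_k}=y_k-\frac{\sigma^2}{4y_k},\qquad y_k=1+(k-\tfrac12)\sigma,\qquad k\le 3.$$
This is strictly concave in $k$, so $b\neq1$. ∎

For Shapley credit, $\gamma=\frac12$ gives $\beta=(\frac34,\frac5{12},\frac7{24})$, $b=\frac{251}{252}$ and $\ell=\frac{98}{251}$. Together with efficiency, this yields the table in Section 2.1.

**The row distribution.** Fix $\gamma,\ell,b$ from Lemma 2, and set
$$B=\max\{1,b\},\qquad \epsilon=\frac1{160B\sqrt{\max\{m,n\}}}.$$
Independently for each block, draw a uniform sign $\kappa_i$.

- If $\kappa_i=1$, use S with probability $\ell$ and F otherwise.
- If $\kappa_i=-1$, use J with a uniformly rotated arc.

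Put $a_i=\epsilon s_i\kappa_i$ for design S, and $a_i=\epsilon s_i\kappa_ib$ for the other two. Then
$$\mathbb E\,a_i=\Gamma\epsilon s_i,\qquad \Gamma=\ell(1-b)/2\ne0.\tag{4}$$
Independently draw $(\eta,\zeta_0,\dots,\zeta_m)$ from the density
$$F\ \propto\ f(\eta)\,f\Big(\sum_i\zeta_i\Big)\prod_if(\zeta_i).$$
Let $\chi=\pm1$ indicate the half containing $U_1$. The nonzero rewards are
$$r_1=\zeta_0+\eta\chi,\qquad r_{t_i}=\zeta_i+a_iX_{t_i}.$$
They lie in $[-1,1]$. The nonzero residuals are $\Delta_1=\eta\chi$ and $\Delta_{t_i}=a_i(X_{t_i}-p_{t_i})$.

**Translating the noise.** Let $\psi=(\sqrt f)'/\sqrt f=-2\pi\tan(2\pi x)$. Then
$$\partial_{\zeta_j}\sqrt F=\Big(\psi(\zeta_j)+\psi\Big(\sum_i\zeta_i\Big)\Big)\sqrt F .$$
Both $\zeta_j$ and $\sum_i\zeta_i$ have marginal density proportional to $f\cdot f^{*(m+1)}$. The convolution is even and log-concave, hence nonincreasing in $|x|$, while $\psi^2$ increases in $|x|$. By Chebyshev's association inequality, $\psi^2$ has mean at most $\int\psi^2f=4\pi^2$ under this marginal.

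Every partial derivative of $\sqrt F$, including the one in $\eta$, therefore has $L^2$ norm at most $4\pi$. For any vector $w$,
$$\mathsf h\big(F,F(\cdot-w)\big)\le4\pi\|w\|_1.\tag{5}$$

**Indistinguishability.** Let $e_i=s_i\kappa_i$. Let $E_i=1$ if block $i$ uses S, or if it uses J and the factual action lies in the arc. Put $E_i=0$ otherwise.

Given the actions and $\kappa$, the $E_i$ are independent Bernoulli$(\ell)$ variables. Hence the law of $\mathcal E=(A_{1:T},e,E)$ does not depend on $s$. It is also independent of $(\eta,\zeta)$. Reveal $\mathcal E$ to the learner.

By Lemma 2, the scores of block $i$ are
$$\epsilon e_i(X_{t_i}-p_{t_i})\big(E_i\mathbf v_{\rm S}+(1-E_i)\,b\,\mathbf v_{\rm F}\big),$$
which is a function of $\mathcal E$. Idle steps score zero. The remaining observations are the rewards and
$$\phi_1=\eta\chi+\sum_iM_{1t_i}a_i(X_{t_i}-p_{t_i}).$$
Given $\mathcal E$, the sign $s_i$ determines $\kappa_i$, the design of block $i$, $a_i$ and $M_{1t_i}$. Flipping it changes only $r_{t_i}$ and $\phi_1$, each by at most $2B\epsilon$. The same change results from translating $\zeta_i$, $\eta$ and $\zeta_0$ by at most $2B\epsilon$ each. By (5) and data processing, for every $p$,
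$$\mathsf h(Q_s^p,Q_{s'}^p)\le24\pi B\epsilon\le\frac1{2\sqrt n}.$$

**From signs to error.** In a fresh row, $|\sum_i\zeta_i+\eta\chi|\le\frac12$. This quantity and the terms $a_iX_{t_i}$ are mutually independent given $s$. Thus $\mathrm{Var}_p(Y)\le\frac14+mB^2\epsilon^2<\frac12$.

In a table, the first two moments of $Y$ are polynomials in $p$. Their coefficients are averages of bounded independent row variables, so they converge uniformly in $p$ to the fresh-row moments as $N\to\infty$. Let $\bar a_i$ be the table average of $a_i$. With probability tending to one, the table is admissible and, by (4),
$$|\bar a_i-\Gamma\epsilon s_i|\le|\Gamma|\epsilon/2\quad\text{for all }i.$$
For large $N$, Lemma 1 gives at least $m/8$ expected sign errors, counting only errors made on this event.

The objective is $J(p)=\text{const}+\sum_i\bar a_ip_{t_i}$, so $g_{t_i}=\bar a_i/4$. Decode $\widehat s_i=\operatorname{sign}(\Gamma\widehat g_{t_i})$. Each error costs at least $(\Gamma\epsilon/8)^2$. Some admissible table therefore has
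$$\mathbb E\|\widehat g-g\|^2\ge m\Gamma^2\epsilon^2/512\ge c_\mu\min\{1,T/n\}.$$

For an output policy, decode $\widehat s_i=\operatorname{sign}(\Gamma(\widehat p_{t_i}-\frac12))$. Each error loses at least $|\Gamma|\epsilon/4$ in return. The expected loss is at least $m|\Gamma|\epsilon/32$, which is the lower bound of Corollary 1. ∎

### A.4 Construction for Theorem 2

We first show that branching probabilities can be given a prescribed law.

**Lemma 3 (Random partitions).** *Let $d<1/32$ with $1/d$ an even integer, and let $K=[d/2,3d/2]$. Let $\varphi$ be a probability density supported on $[d/4,2d]$, with $\varphi\ge48$ on $K$. There is a random partition of $\mathbb T$ into arcs of length at most $2d$ such that the length of the arc covering any fixed point has density $\varphi$.*

*Proof.* We rotate the partition uniformly at the end, so an arc of length $x$ covers the point with probability $x$. Put $\varphi_0(x)=(32x/d)\mathbf 1_K(x)$. It satisfies $\varphi_0\le\varphi$ and has mass $32d$.

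With probability $(1-32d)/(1-4d)$, draw $y$ with density proportional to $\varphi-\varphi_0$, and draw $V$ uniformly on $[0,1)$. Split $(1-4d)/y+V$ into its integer part $k$ and its fractional part $V'$, which is also uniform. Use

- $k$ arcs of length $y$,
- two arcs of length $d+\frac y2(V'-\frac12)$,
- two arcs of length $d-\frac y2(V-\frac12)$.

The lengths sum to one. Since $\mathbb E[ky\mid y]=1-4d$, the first $k$ arcs contribute $\varphi-\varphi_0$ to the covering density. Given $y$, each of the last four lengths is uniform on $[d-y/4,d+y/4]\subseteq K$. These arcs contribute $x\,\iota(x)$, where $\iota\le32/d$ is supported on $K$ and symmetric about $d$.

With the remaining probability, draw $y\in K$ with density proportional to $32/d-\iota$. Use $1/(2d)$ arcs of each of the lengths $y$ and $2d-y$. By symmetry, this contributes a multiple of $\varphi_0(x)-x\,\iota(x)$. The multiple is one, because the total mass is one. ∎

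**The row distribution.** All constants below are absolute. Choose $d\le\delta$ with $d\asymp\delta$, with $1/d$ even, and with $d$ below a small constant. Consider the dyadic intervals of $\{1,\dots,2^{\Lambda-1}\}$, where $\Lambda=\lceil\log_2T\rceil+1$. Each index lies in $\Lambda$ of them.

Draw independent variables with density $f$: one variable $Z_I$ for each dyadic interval $I$, and two more, $Z_{\rm a}$ and $Z_{\rm o}$. For $j<T$ and a further variable $Z_j\sim f$, define
$$u_j=-\frac d{10}\Big(5+12Z_j+\frac1\Lambda\sum_{I\ni j}Z_I\Big),\qquad \nu_j=1-e^{u_j}.$$
Condition on the $Z_I$. For small $d$, the variable $2\nu_j$ is supported on $[d/4,2d]$. Values in $K$ correspond to $|Z_j|\le0.24$, so its density there is at least $f(0.24)/(2.4d)\ge48$.

Use Lemma 3 to draw a partition with this covering law for each step $j<T$, independently given the $Z_I$. The factual arc at step $j$ then has length $2\nu_j$, and this defines $Z_j$. All the variables $Z$ are independent with density $f$, and they are independent of the actions.

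At each step $j<T$, the state appends $X_j$ and the arc containing $U_j$. Let $\mathcal K=\{k:T/2\le k<T\}$ and $\epsilon\le T^{-2}$. The terminal reward is
$$Y=Z_{\rm o}+\underbrace{\tfrac14(1+Z_{\rm a})(2X_T-1)}_{\Delta_T}+\sum_{k\in\mathcal K}\underbrace{\epsilon s_k(2X_k-1)}_{\Delta_k}.$$
The marked terms are the nonzero residuals under the uniform policy. Every table is a $\delta$-tree, and $g_k=\epsilon s_k/2$ for $k\in\mathcal K$.

**Estimates for the mixing matrix.** Here $q_k(x)=\prod_{j<k}(\nu_j+(1-\nu_j)x_j)$. With $h_j=\rho+(1-\rho)\nu_j$, equation (2) gives
$$M_{kk}=\int\prod_{i<k}h_i\,d\mu,\qquad M_{jk}=e^{u_j}\int\rho\prod_{i<k,\ i\ne j}h_i\,d\mu\quad(j<k).$$
Regard these as holomorphic functions of $u$ on the complex polydisc $\|u\|_\infty<1/20$. There $|\nu_j|<1/10$.

For Shapley credit, expanding the product gives
$$\Big|M_{kk}-\frac1k\Big|\le\int_0^1\big[(0.1+0.9\rho)^{k-1}-\rho^{k-1}\big]d\rho\le\frac1{9k}.$$
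Also,
$$|M_{kk}-e^{-u_j}M_{jk}|\le\int_0^1(1-\rho)(0.1+0.9\rho)^{k-2}d\rho=O(k^{-2}).$$
For leave-one-out, $M_{kk}=1$ and $M_{jk}=e^{u_j}$.

Put $w=1/T$ for Shapley credit and $w=1$ for leave-one-out. In both cases, for $T/2\le k\le T$ and $j<k$,
$$|M_{kk}|\asymp w,\qquad M_{jk}=e^{u_j}\big(M_{kk}+O(w/T)\big).\tag{6}$$

**A motion that preserves the observation.** Fix the actions and an index $k\in\mathcal K$. We let $\Delta_k$ move through $[-\epsilon,\epsilon]$ at unit speed, and move $Z$ so that $\phi$ and $Y$ stay fixed.

Write $\omega=\phi_T/w=\Delta_TM_{TT}/w$. For $j<T$ we have $\phi_j=\phi_Te^{y_j}$, where
$$y_j=\log\Big(\frac{M_{jT}}{M_{TT}}+\sum_{l\in\mathcal K}\frac{M_{jl}\Delta_l}{w\omega}\Big).$$
Treat $\omega$ as an independent variable with $\frac1{10}<|\omega|<\frac12$. By (6) and $\epsilon\le T^{-2}$, for $T\ge T_0$ each $y_j$ is holomorphic and $y_j=u_j+O(1/T)$. On $\|u\|_\infty<1/40$, Cauchy's estimate along complex lines gives
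$$\|\partial_uy-\mathrm{Id}\|_{\infty\to\infty}=O(1/T).$$

Let $R=M_{kk}/(w\omega)=O(1)$. The derivative $\partial_{\Delta_k}y_j=e^{-y_j}M_{jk}/(w\omega)$ equals $R+O(1/T)$ for $j<k$. It is $O(1)$ for $j=k$ and zero for $j>k$. Hence, at fixed $\omega$, the vector $y$ is preserved by the velocity $\dot u=-(\partial_uy)^{-1}\partial_{\Delta_k}y$, which has the form
$$\dot u_j=-R\,\mathbf 1\{j<k\}+\xi_j,\qquad \xi_k=O(1),\qquad \xi_j=O(1/T)\quad(j\ne k).$$
To preserve $\omega$ and $Y$ as well, set
$$\dot\Delta_T=-\Delta_T\,\frac{\partial_uM_{TT}[\dot u]}{M_{TT}},\qquad \dot Z_{\rm o}=-1-\dot\Delta_T .$$
Both are $O(1)$, by (6) and Cauchy's estimate.

We realize these velocities through $Z$. The set $\{1,\dots,k-1\}$ is a disjoint union of at most $\Lambda$ dyadic intervals. Give the corresponding $Z_I$ velocity $10\Lambda R/d$, and leave the other $Z_I$ fixed. Give $Z_j$ velocity $-10\xi_j/(12d)$, and give $Z_{\rm a}$ velocity $4(2X_T-1)\dot\Delta_T$.

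On the complex polydisc $\|Z\|_\infty<\frac12$, both $u$ and $\omega$ stay in the ranges used above. The resulting vector field $\mathbf b$ is holomorphic there and real at real points. Uniformly in $\Delta_k$,
$$\sum_i\sup|\mathbf b_i|=O(\Lambda^2/d).\tag{7}$$
By Cauchy's estimate, $|\operatorname{div}\mathbf b|=O(\Lambda^2/d)$ on the real cube $\|Z\|_\infty\le\frac14$.

**Indistinguishability.** Let $F$ now be the product density of $Z$. Let $Q_a$ be the conditional law of $(\phi,Y)$ when $\Delta_k=a$. For $a'$ near $a$, let $\Psi$ be the flow of $\mathbf b$ from $a$ to $a'$.

The flow preserves the observation. So $Q_a$ and $Q_{a'}$ are the images of $\Psi_\#F$ and $F$ under the same map. Since $\sqrt F$ is Lipschitz with compact support, data processing and a change of variables give
$$\limsup_{a'\to a}\frac{\mathsf h(Q_a,Q_{a'})}{|a-a'|}\le\Big\|\mathbf b\cdot\nabla\sqrt F+\tfrac12\sqrt F\operatorname{div}\mathbf b\Big\|_2=O(\Lambda^2/d).$$
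The last step uses (7) and $\|\partial_i\sqrt F\|_2=2\pi$. The bound holds at every $a\in[-\epsilon,\epsilon]$, so $\mathsf h(Q_{-\epsilon},Q_\epsilon)=O(\epsilon\Lambda^2/d)$. It is uniform in the actions, whose law does not depend on $s$.

Take $\epsilon=c'd/(\Lambda^2\sqrt n)$ with $c'$ small. Then Lemma 1 applies, and $\epsilon\le T^{-2}$ because $n\ge T^4$. Decode $\widehat s_k=\operatorname{sign}\widehat g_k$. For large $N$, at least $|\mathcal K|/8$ signs are wrong in expectation, and each costs at least $\epsilon^2/4$. Some table therefore has error at least
$$|\mathcal K|\epsilon^2/32\ \ge\ \frac{c\,\delta^2T}{n\log^4T}.\qquad∎$$

### A.5 Upper Bounds and Optimality of RECAP

The residuals are orthogonal martingale differences, so $\sum_t\mathbb E\Delta_t^2\le\mathrm{Var}(Y)\le1$. Also $z_t^2=\frac14$ and $g_t=\mathbb E[z_t\Delta_t]$. It follows that $\|g\|^2\le\frac14$, and that averaging $z_t\Delta_t$ has error at most $1/(4n)$.

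**Returns alone.** For two independent episodes, $z(Y-Y')$ has mean $g$ and second moment at most $T/2$. For $n\ge2$, averaging $\lfloor n/2\rfloor\ge n/3$ pairs gives error at most $3T/(2n)$. For $n\le T$, output zero instead. This completes Theorem 1.

**RECAP.** By (3),
$$L_t=\Delta_t+\sum_{k>t}c_{tk}\Delta_k,\qquad c_{tk}=\frac1k\sum_{j=t}^k\lambda^{j-t}\le\min\Big\{1,\frac1{k(1-\lambda)}\Big\}.$$
Thus $\mathbb E[z_tL_t]=g_t$ and $\sum_{t<k}c_{tk}^2\le1/(1-\lambda)$. Orthogonality gives
$$\sum_t\mathbb E(z_tL_t)^2=\frac14\sum_k\Big(1+\sum_{t<k}c_{tk}^2\Big)\mathbb E\Delta_k^2\le\frac14\Big(1+\frac1{1-\lambda}\Big).$$
Dividing by $n$ proves the upper bound in Theorem 3.

For the lower bound, let the state store $S_1$ and all actions, so that first-replacement sufficiency holds. Draw $S_1\in\{\pm1\}$ with mean $s\epsilon$, where $s=\pm1$ and $\epsilon=1/(4\sqrt n)$. Pay $r_1=S_1X_1$, so that $g_1=s\epsilon/4$. Only $S_1$ carries information about $s$, and its two laws satisfy $\mathsf h^2\le2\epsilon^2\le1/(4n)$. As in Lemma 1, the sign is wrong with probability at least $\frac14$. The error is therefore $\Omega(1/n)$.

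**Policy optimization.** If $J$ is affine, then $J(p)=\text{const}+4\sum_tg_tp_t$. The choice $\widehat p_t=\mathbf 1\{\widehat g_t>0\}$ loses at most
$$4\|\widehat g-g\|_1\le4\sqrt T\,\|\widehat g-g\|.$$
The two gradient estimators above now give the upper bounds in Corollary 1. ∎
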